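# THE GUMBEL-RAO GRADIENT ESTIMATOR AT POSITIVE TEMPERATURE: A DUAL FORMULA AND A FREEZING TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training models with categorical variables requires a substitute for the derivative of a sample. The Gumbel-Rao (GR) estimator provides one as an integral over Gumbel noise, evaluated by Monte Carlo. Its zero temperature limit, ZGR, is the average of the straight-through (ST) and DARN estimators. We ask whether this decomposition survives at positive temperature $t$. For variables spread over many categories, it does throughout $t<1$: GR is a mixture of DARN and ST, with an explicit weight that falls from $\frac12$ to $0$. Our error bound is non-asymptotic and of optimal order. For $t\ge1$, GR instead becomes ST with distorted probabilities, and the limit can be discontinuous at $t=1$. The main tool is an exact formula for GR, valid for every distribution and temperature, in which the noise is multiplied by $t$ rather than divided by it. It also gives an unbiased linear-time estimate of GR with Monte Carlo variance $O(t^2)$, where the existing one has variance of order $1/t$.

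## 1 INTRODUCTION

Categorical variables represent latent codes, quantization levels, tokens and actions. Learning their probabilities requires the gradient of an expected loss. Score function estimators (Williams, 1992) are unbiased but noisy, so it is common to backpropagate through the discrete sample with a surrogate Jacobian. ST (Bengio et al., 2013) and DARN (Gregor et al., 2014) are two elementary choices.

A third choice is the Jacobian of the Gumbel-Softmax relaxation at temperature $t$ (Jang et al., 2017; Maddison et al., 2017). Paulus et al. (2021) defined GR by averaging this Jacobian over all noise values consistent with the sample. They approximate the average by Monte Carlo, and one draw has variance of order $1/t$ (Shekhovtsov, 2021). The paper that introduced ZGR (Anonymous) computed the limit of GR as $t\to0$ and found it to be $\frac12(\mathrm{ST}+\mathrm{DARN})$. For binary variables it also gave an expansion in $t$.

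Subsequent work has mostly developed the limiting estimator. Liu et al. (2023) derived it from Heun's method under the name ReinMax. Hooper & Shekhovtsov (2026) and He & Wu (2026) optimized estimators of this type under constraints on the bias. Wang & Bui (2026) tried unequal weights in Heun's rule. Separately, they used GR, evaluated by sampling, as a stand-in for ST. To our knowledge, what GR computes at positive temperature has not been identified.

We identify it when all probabilities are small (Table 1). Below $t=1$ the temperature only sets a mixing weight between ST and DARN. For arbitrary probabilities we give an exact formula, the first-order term in $t$, and a sampling scheme whose variance vanishes as $t\to0$.

**Table 1:** GR as $\max_kp_k\to0$. The last column is the variance divided by the squared norm of the true gradient, for a linear loss and $K$ equally likely categories.

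| Temperature | Estimator | Relative variance |
|---|---|---|
| $t=0$ (known, any $p$) | $\frac12\mathrm{DARN}+\frac12\mathrm{ST}$ | $\sim K/4$ |
| $0<t<1$ | $a(t)\,\mathrm{DARN}+(1-a(t))\,\mathrm{ST}$ | $\sim a(t)^2K$ |
| $t=1$ | ST with probabilities $\propto p_k\log(1/p_k)$ | $o(K)$ |
| $t>1$ | $\frac1t\,$ST with probabilities $\propto p_k^{1/t}$ | $\sim K^{2/t-1}/t^2$ |

Several ingredients are classical. A softmax of many independent scores freezes below a critical temperature (Derrida, 1981). Its weights then follow a Poisson–Dirichlet law (Ruelle, 1987; Pitman & Yor, 1997), whose largest atom was studied by Darling (1952). Fyodorov et al. (2009) related freezing to invariance under inversion of the temperature. Reading a softmax as a second Gumbel perturbation is standard in discrete choice (McFadden, 1989). Our formula carries out this reading for the Jacobian and conditionally on the sample. Its denominator also appears in the collision probability of Moulton & Jiang (2018).

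## 2 Background

Let $x$ take $K$ values with probabilities $p=\operatorname{softmax}(\theta)$, where $\theta=\log p$ at the point of evaluation. Write $p_*=\max_kp_k$. Let $\phi(x)$ be the one-hot embedding and $g$ the gradient of the loss $\mathcal L$ at $\phi(x)$. Put $\delta=\max_kg_k-\min_kg_k$. We estimate $J=\frac{\mathrm d}{\mathrm d\theta}\mathbb E[\mathcal L(\phi(x))]$.

All estimators below have the form

$$\hat J_i=\textstyle\sum_{j\ne i}c_{ij}(g_i-g_j),\tag{1}$$

with symmetric *weights* $c_{ij}$ that depend on $x$. When we list weights as $c_{xi}$ and $c_{ij}$, the indices $x,i,j$ are distinct.

**ST** This estimator multiplies $g$ by $\operatorname{diag}(p)-pp^{\mathsf T}$. Its weights are $c_{xi}=p_xp_i$ and $c_{ij}=p_ip_j$.

**DARN** With the mean embedding as baseline, the matrix is $(\phi(x)-p)(\phi(x)-p)^{\mathsf T}$. The weights are $c_{xi}=(1-p_x)p_i$ and $c_{ij}=-p_ip_j$.

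**GR** Let $G_k$ be independent standard Gumbel variables, $x=\arg\max_k(\theta_k+G_k)$ and $y=\operatorname{softmax}((\theta+G)/t)$. The matrix is $\mathbb E[\frac{\mathrm dy}{\mathrm d\theta}\mid x]$, so

$$c_{xi}=\tfrac1t\mathbb E[y_xy_i\mid x],\qquad c_{ij}=\tfrac1t\mathbb E[y_iy_j\mid x].\tag{2}$$

From now on $c$ denotes these weights.

**ZGR** The average of ST and DARN has weights $p_i/2$ and $0$. It is the limit of GR as $t\to0$, and it is unbiased for every quadratic loss (Anonymous, Theorems 1 and 2).

## 3 Method

We first rewrite (2) so that it has no singularity at $t=0$. In the new form, the limit of many categories below $t=1$ becomes a law of large numbers. All proofs are deferred to Appendix A.

### 3.1 Any Number of Categories

The relaxed sample $y$ is the law of $\arg\max(\theta+G+tG')$ given $G$, where $G'$ is a second Gumbel vector. The usual scheme samples $G$ and integrates out $G'$. We reverse these roles.

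Given $x$, draw fresh independent standard exponential variables $E_1,\dots,E_K$ and set

$$V_k=(E_x/E_k)^t\,[\![E_k<E_x]\!],\qquad A=\textstyle\sum_kp_k\max(1,V_k).\tag{3}$$

Here $[\![\cdot]\!]$ is an indicator, so $V_x=0$.

**Theorem 1** (Dual formula)**.** *For every $K$, $p$, $x$ and $t>0$,*

$$\boxed{c_{xi}=p_i\,\mathbb E\Big[\frac{V_i}{A^2}\Big],\qquad c_{ij}=2t\,p_ip_j\,\mathbb E\Big[\frac{V_iV_j}{E_xA^3}\Big].}\tag{4}$$

At $t=0$ we have $A=1$, and $V_i$ is a fair coin flip. Thus (4) reduces to ZGR. It can also be differentiated there.

**Proposition 1.** For $t\le\frac14$, with absolute constants in the remainders,

$$c_{xi}=p_i\Big(\tfrac12+t\big(p_x\log\tfrac83-p_i\log\tfrac32-\log\tfrac43\big)+O(t^2)\Big),\qquad c_{ij}=p_ip_j\Big(2t\log\tfrac43+O(t^2)\Big).\tag{5}$$

For $K=2$ the coefficient of $t$ in the first bracket is $(2p_x-1)\log2$, in agreement with the known binary expansion.

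We can sample (4) once and use the coin flips as control variates. This defines the *dual Gumbel-Rao* (DGR) estimator. For $i\ne x$ it is

$$J^{\rm DGR}_i=p_i\Big(\tfrac12+\frac{V_i}{A^2}-[\![E_i<E_x]\!]\Big)(g_i-g_x)+\frac{2t\,p_iV_i}{E_xA^3}\sum_jp_jV_j(g_i-g_j),\tag{6}$$

and $J^{\rm DGR}_x=-\sum_{i\ne x}J^{\rm DGR}_i$. All coordinates share the sums $\sum_jp_jV_j$ and $\sum_jp_jV_jg_j$, so the cost is $O(K)$.

**Proposition 2.** For all $t>0$, $\mathbb E[J^{\rm DGR}\mid x]=J^{\rm GR}$. For $t<1$,

$$\mathbb E\big[\|J^{\rm DGR}-J^{\rm GR}\|_2^2\mid x\big]\le\mathbb E\big[\|J^{\rm DGR}-J^{\rm ZGR}\|_1^2\mid x\big]\le\Big(\frac{14\,t\,\delta}{1-t}\Big)^2.\tag{7}$$

The bound does not depend on $K$ or $p$. Lowering the temperature therefore no longer calls for more inner samples.

### 3.2 Many Categories

For $0\le t<1$ define

$$a(t)=\int_0^\infty\frac{H_t(\lambda)}{(1+H_t(\lambda))^2}\,\mathrm d\lambda,\qquad H_t(\lambda)=\lambda^te^\lambda\int_0^\lambda s^{-t}e^{-s}\,\mathrm ds.\tag{8}$$

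The error will be measured by $\varepsilon=\int_0^1u^{-t}\min\big(1,p_*(u^{-t}-1)\big)\,\mathrm du$.

**Theorem 2** (Below temperature one)**.** *For every $K$, $p$, $x$, $g$ and $0<t<1$,*

$$\boxed{J^{\rm GR}=a(t)\,J^{\rm DARN}+(1-a(t))\,J^{\rm ST}+e,\qquad|e_i|\le\frac{144\,\varepsilon\,\delta}{(1-t)^2}\big(p_i+[\![i=x]\!]\big).}\tag{9}$$

*Moreover,*

$$\varepsilon\le\frac{t\,p_*}{(1-t)(1-2t)}\ \ (t<\tfrac12),\qquad\varepsilon=O\big(p_*(1+\log\tfrac1{p_*})\big)\ \ (t=\tfrac12),\qquad\varepsilon=O_t\big(p_*^{1/t-1}\big)\ \ (t>\tfrac12).$$

The remainder vanishes if either $t$ or $p_*$ tends to zero. Theorem 4 below shows that all three rates in $p_*$ are optimal.

**Proposition 3.** The function $a$ is continuous and strictly decreasing, with $a(t)=\frac12-t\log\frac43+O(t^2)$ and $a(t)\to0$ as $t\to1$.

As $t$ runs from $0$ to $1$, the limiting estimator thus traverses the segment from ZGR to ST exactly once. We set $a(1)=0$. At $t=1$ the mean of $V_k$ becomes infinite, and the behavior changes.

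**Theorem 3** (At and above temperature one)**.** *Fix $t\ge1$. Let $q$ be the probability vector with $q_k\propto p_k\log(1/p_k)$ if $t=1$, and $q_k\propto p_k^{1/t}$ if $t>1$. As $p_*\to0$, uniformly in $p$, $x$ and $g$,*

$$\big\|J^{\rm GR}-\tfrac1t(\operatorname{diag}(q)-qq^{\mathsf T})g\big\|_1\le o(1)\,\delta.\tag{10}$$

The limit can jump at $t=1$. Spread half of the probability evenly over $n$ categories and the other half over $n^2$ categories. Take the linear loss that indicates the first group. Its expectation has derivative $\frac14$ with respect to a common shift of that group's logits. As $n\to\infty$, the mean GR estimate of this derivative tends to $\frac14$ for $t<1$, to $\frac29$ for $t=1$, and to $0$ for $t>1$.

The theorems also have a consequence for a variable with few categories.

**Corollary 1.** Fix any $p$. Split each category into $n$ equally likely copies that the loss does not distinguish. Apply GR and sum over the copies. As $n\to\infty$, the result tends to $a(t)J^{\rm DARN}+(1-a(t))J^{\rm ST}$ for $t\le1$. For $t>1$ it tends to the estimator with Jacobian $\frac{\mathrm d}{\mathrm d\theta}\operatorname{softmax}(\theta/t)$.

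## 4 Bias and Variance

We now evaluate the effect of the temperature analytically.

### 4.1 Quadratic Losses

The mixture in (9) equals $2a\,J^{\rm ZGR}+(1-2a)J^{\rm ST}$, which gives the following.

**Corollary 2.** For a quadratic loss and $t<1$,

$$\big\|(\mathbb E[J^{\rm GR}]-J)-(1-2a(t))(\mathbb E[J^{\rm ST}]-J)\big\|_1\le\frac{288\,\varepsilon\,\mathbb E[\delta]}{(1-t)^2}.$$

Up to this remainder, the bias of GR is a fraction of the bias of ST. The fraction increases with $t$ and does not depend on the loss.

### 4.2 Uniform Probabilities

For binary variables and linear losses, the ZGR paper inferred from its expansion that the mean squared error is smallest at a non-zero temperature. We locate this temperature for many equally likely categories.

Let $K\ge3$ and let $p$ be uniform. By symmetry the weights (2) take only two values, so there is an exact decomposition

$$J^{\rm GR}=a_K(t)\,J^{\rm DARN}+(\kappa_K(t)-a_K(t))\,J^{\rm ST}.$$

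**Theorem 4.** *For a linear loss with $J\ne0$,*

$$\mathbb E\|J^{\rm GR}-J\|_2^2\big/\|J\|_2^2=(1-\kappa_K)^2+(K-2)\,a_K^2,\tag{11}$$

*where the two terms are the relative squared bias and variance. As $K\to\infty$:*

*(a) $\kappa_K(t)\to\min(1,1/t)$, and $\kappa_K(t)=\kappa_K(1/t)/t$ for every $K$.*

*(b) For fixed $t<1$, the ratio $(1-\kappa_K)/\varepsilon$ stays bounded away from zero.*

*(c) $a_K(t)\to a(t)$ for $t\le1$, and $a_K(t)\sim K^{1/t-1}/t$ for $t>1$.*

*(d) The infimum of (11) over $t>0$ tends to $\frac14$. Every sequence of temperatures attaining this limit tends to $2$.*

The mixture in (9) is unbiased for linear losses. For a loss with equally many coefficients $+1$ and $-1$, we therefore have $\|\mathbb E[e]\|_1=1-\kappa_K$. Part (b) thus shows that Theorem 2 has the optimal order in $p_*$.

## 5 Discussion / Conclusion

The decomposition of ZGR into ST and DARN is the endpoint of a law that holds for all $t<1$ when the probabilities are small. In that regime inner sampling adds nothing to a fixed mixture of the two estimators. When a few categories dominate, the mixture need not be accurate, but Theorem 1 and DGR still apply.

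We have not run training experiments. The constants in (7) and (9) are not optimized, and Theorem 3 has no rate. The optimal temperature $2$ concerns the error of a single sample on a linear loss. It is not a recommendation for training, where noise is averaged over many steps and bias is not.

## Reproducibility Statement

Appendix A contains all proofs, and none uses numerical computation. Corollary 2 relies on the quadratic unbiasedness of ZGR stated in Section 2.

## References

Anonymous. Cold Rao-Blackwellized straight-through Gumbel-softmax gradient estimator. Manuscript under double-blind review.

Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. *arXiv:1308.3432*, 2013.

D. A. Darling. The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.*, 73, 1952.

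B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.

Y. Fyodorov, P. Le Doussal, and A. Rosso. Statistical mechanics of logarithmic REM: Duality, freezing and extreme value statistics of 1/f noises generated by Gaussian free fields. *J. Stat. Mech.*, 2009.

K. Gregor, I. Danihelka, A. Mnih, C. Blundell, and D. Wierstra. Deep autoregressive networks. In *ICML*, 2014.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. *arXiv:2610.07786*, 2026.

J. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, 2026.

E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-softmax. In *ICLR*, 2017.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

C. Maddison, A. Mnih, and Y. W. Teh. The concrete distribution: A continuous relaxation of discrete random variables. In *ICLR*, 2017.

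D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57, 1989.

R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *ICDM*, 2018.

M. Paulus, C. Maddison, and A. Krause. Rao-Blackwellizing the straight-through Gumbel-softmax gradient estimator. In *ICLR*, 2021.

J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 25, 1997.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 108, 1987.

A. Shekhovtsov. Bias-variance tradeoffs in single-sample binary gradient estimators. In *GCPR*, 2021.

D. Wang and T. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. *arXiv:2603.08257*, 2026.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

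# A Proofs

Throughout, $\gamma=1/t$.

## A.1 Any Number of Categories

**Proof of Theorem 1.** The variables $T_k=e^{-\theta_k-G_k}$ are independent exponentials with rates $p_k$. We have $x=\arg\min_kT_k$ and $y_k\propto T_k^{-\gamma}$.

Let $\xi_k=E_k^{-t}$, independent of the $T_k$. Its cdf is $F(w)=\exp(-w^{-\gamma})$, and its density $f$ satisfies $wf(w)=\gamma w^{-\gamma}F(w)$. Apply the identity $z^{-2}=\gamma\int_0^\infty\sigma^{2\gamma-1}e^{-\sigma^\gamma z}\mathrm d\sigma$ to $z=\sum_kT_k^{-\gamma}$. For any two indices $i\ne j$ it gives

$$\gamma y_iy_j=\int_0^\infty W_if(W_i)\,W_jf(W_j)\prod_{k\ne i,j}F(W_k)\,\frac{\mathrm d\sigma}\sigma,\qquad W_k=T_k/\sigma.\tag{12}$$

To obtain $p_x$ times the weight of this pair, we take the expectation of (12) on the event that $W_x$ is smallest. All integrands are non-negative, so the order of integration is free.

Fix $\sigma$ and $W_x=w$. The other $W_k$ are independent, with densities $\sigma p_ke^{-\sigma p_kv}$. An index $k\ne x$ outside the pair contributes

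$$\mathbb E[F(W_k);W_k>w]=\mathbb P(W_k>\max(w,\xi_k))=\mathbb E\big[e^{-\sigma p_k\max(w,\xi_k)}\big].$$

An index $k\ne x$ in the pair contributes

$$\mathbb E[W_kf(W_k);W_k>w]=\sigma p_k\,\mathbb E\big[\xi_k[\![\xi_k>w]\!]\,e^{-\sigma p_k\max(w,\xi_k)}\big].$$

It remains to integrate over $w$ against $\sigma p_xe^{-\sigma p_xw}\mathrm dw$. The factor of index $x$ in (12) is $wf(w)$ if $x$ belongs to the pair. Otherwise it is $F(w)=tw^\gamma\cdot wf(w)$. In both cases we read $f(w)\mathrm dw$ as the law of $\xi_x$. Then $w^\gamma=1/E_x$ and $\xi_k[\![\xi_k>w]\!]=\xi_xV_k$, and the exponents add up to $-\sigma\xi_xA$. Therefore

$$p_xc_{xi}=p_xp_i\,\mathbb E\Big[\xi_x^2V_i\int_0^\infty\sigma e^{-\sigma\xi_xA}\mathrm d\sigma\Big],\qquad p_xc_{ij}=p_xp_ip_j\,\mathbb E\Big[\frac{t\,\xi_x^3V_iV_j}{E_x}\int_0^\infty\sigma^2e^{-\sigma\xi_xA}\mathrm d\sigma\Big].$$

The inner integrals equal $(\xi_xA)^{-2}$ and $2(\xi_xA)^{-3}$. □

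**Moment bounds.** Let $t<1$ and $Z_k=(V_k-1)_+$, so that $A=1+\sum_{k\ne x}p_kZ_k$. Write $\mathbb E_\lambda$ for expectation given $E_x=\lambda$. Under it, the $V_k$ with $k\ne x$ are independent and identically distributed. Let $U$ be uniform on $(0,1)$. For any $\psi\ge0$,

$$\mathbb E_\lambda[\psi(V_k);V_k>0]=\int_0^\lambda\psi((\lambda/s)^t)e^{-s}\mathrm ds\le\lambda\,\mathbb E[\psi(U^{-t})].\tag{13}$$

In particular,

$$\nu:=\mathbb E_\lambda V_k\le\frac\lambda{1-t},\qquad\mu:=\mathbb E_\lambda Z_k\le\frac{\lambda t}{1-t},\qquad\mathbb EZ_k^2\le\frac{2t^2}{(1-t)(1-2t)}\ \ (t<\tfrac12).\tag{14}$$

**Proof of Proposition 1.** Put $b_k=[\![E_k<E_x]\!]$ and $\Delta_k=b_k\log(E_x/E_k)$. Then $V_i=b_ie^{t\Delta_i}$ and $A=\sum_kp_ke^{t\Delta_k}$. For $k\ne x$ and $s\ge0$ we have $\mathbb P(\Delta_k>s)=1/(1+e^s)$, so $\mathbb E\Delta_k=\log2$. For $k\notin\{x,i\}$,

$$\mathbb E[b_i\Delta_k]=\int_0^1\mathbb P(E_i<E_x,\,E_k<uE_x)\frac{\mathrm du}u=\int_0^1\Big(\frac1{1+u}-\frac1{2(2+u)}\Big)\mathrm du=\tfrac12\log\tfrac83.$$

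The derivative of $V_i/A^2$ at $t=0$ therefore has expectation

$$\log2-2p_i\log2-(1-p_x-p_i)\log\tfrac83,$$

which is the coefficient in (5). With primes denoting derivatives in $t$, we have $A\ge1$ and $A'^2\le AA''$. Hence $|(V_i/A^2)''|\le e^{t\Delta_i}(3\Delta_i^2+10A'')$. For $t\le\frac14$ its expectation is bounded by an absolute constant, by Cauchy–Schwarz and $\mathbb E[\Delta_k^4e^{\Delta_k/2}]<\infty$.

For the second weight,

$$|V_iV_jA^{-3}-b_ib_j|\le(V_iV_j-b_ib_j)+3(A-1).$$

Under $\mathbb E_\lambda$ the right side has mean at most $2\nu\mu+3\mu=O(t(\lambda^2+\lambda))$. After division by $E_x=\lambda$ it contributes $O(t)$. Finally, Frullani's integral gives

$$\mathbb E[b_ib_j/E_x]=\int_0^\infty e^{-\lambda}(1-e^{-\lambda})^2\frac{\mathrm d\lambda}\lambda=\log\tfrac43.\qquad\square$$

**Proof of Proposition 2.** Unbiasedness follows from Theorem 1 and $\mathbb P(E_i<E_x)=\frac12$. The first inequality holds because the mean minimizes the expected squared Euclidean distance.

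Let $\Pi=A^{-2}\sum_{i\ne j}p_ip_jV_iV_j$, which lies in $[0,1]$. On the event $V_i>0$ we have $|V_i/A^2-1|\le Z_i/A^2+1-A^{-2}$. Summing with weights $p_i$ gives at most $(A-1)/A^2+1-A^{-2}\le3(1-1/A)$. By (1),

$$\|J^{\rm DGR}-J^{\rm ZGR}\|_1\le\delta\,\big(6(1-1/A)+2t\,\Pi/E_x\big).$$

Since $\mathbb E_\lambda\Pi^2\le\mathbb E_\lambda\Pi\le\nu^2$, we have $\|\Pi/E_x\|_{L^2}\le1/(1-t)$.

We also have $\|1-1/A\|_{L^2}\le2t/(1-t)$. For $t\ge\frac13$ the right side is at least one. For $t<\frac13$, use $1-1/A\le\sum_kp_kZ_k$, Minkowski's inequality and (14). Adding the two contributions proves (7). □

## A.2 Many Categories

**Proof of Theorem 2.** *The limiting weights.* Let $m=1+\mu=\mathbb E_\lambda\max(1,V_k)$ and $H=H_t(\lambda)$. Then $\nu=e^{-\lambda}H$ and $m=e^{-\lambda}(1+H)$. Replacing $A$ by $m$ in (4) turns $c_{xi}/p_i$ into

$$\int_0^\infty e^{-\lambda}\frac\nu{m^2}\,\mathrm d\lambda=a(t).$$

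It turns $c_{ij}/(p_ip_j)$ into

$$\beta=\int_0^\infty e^{-\lambda}\frac{2t\nu^2}{\lambda m^3}\,\mathrm d\lambda=\int_0^\infty\frac{2tH^2}{\lambda(1+H)^3}\,\mathrm d\lambda.$$

From (8),

$$\partial_\lambda H=1+H+tH/\lambda.\tag{15}$$

Consequently

$$\partial_\lambda\frac{H^2}{(1+H)^2}=\frac{2H}{(1+H)^2}+\frac{2tH^2}{\lambda(1+H)^3}.$$

As $H$ increases from $0$ to $\infty$, integration gives $2a+\beta=1$. The mixture in (9) thus has weights $(a+\beta p_x)p_i$ and $\beta p_ip_j$.

*The cost of replacing $A$ by $m$.* By (13) and the definition of $\varepsilon$,

$$\mathbb E_\lambda[V_k\min(1,p_*Z_k)]\le\lambda\varepsilon.\tag{16}$$

The inequality $p_*z\le(1+z)\min(1,p_*z)$ for $z\ge0$ also gives $p_*t/(1-t)\le\varepsilon$. Hence $p_*\mu\le\lambda\varepsilon$.

Let $I$ be $\{i\}$ or $\{i,j\}$. Put $r=|I|+1$, $V_I=\prod_{k\in I}V_k$ and

$$Y=\textstyle\sum_{k\notin I\cup\{x\}}p_k(Z_k-\mu).$$

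Under $\mathbb E_\lambda$, the variable $Y$ is centered and independent of $V_I$. Both $A$ and $m+Y$ are at least one, and their difference is $\sum_{k\in I}p_kZ_k-\mu\sum_{k\in I\cup\{x\}}p_k$. Since $r\le3$,

$$|A^{-r}-(m+Y)^{-r}|\le3\textstyle\sum_{k\in I}\min(1,p_*Z_k)+9\lambda\varepsilon.\tag{17}$$

On $[1,\infty)$ the function $z^{-r}$ has first derivative in $[-3,0]$ and second derivative in $[0,12]$. Taylor's formula gives

$$|\mathbb E_\lambda(m+Y)^{-r}-m^{-r}|\le6\,\mathbb E_\lambda\min(Y^2,|Y|).$$

Split each $Z_k$ according to whether $p_*Z_k\le1$ or not, and let $Y=Y_1+Y_2$ be the corresponding centered sums. Considering $|Y_2|\le1$ and $|Y_2|>1$ separately shows that $\min(Y^2,|Y|)\le2Y_1^2+2|Y_2|$. By independence and (16),

$$\mathbb E_\lambda\min(Y^2,|Y|)\le2p_*\mathbb E_\lambda[Z_k^2;p_*Z_k\le1]+4\,\mathbb E_\lambda[Z_k;p_*Z_k>1]\le4\lambda\varepsilon.$$

Combining this with (16) and (17),

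$$\big|\mathbb E_\lambda[V_IA^{-r}]-\nu^{|I|}m^{-r}\big|\le\lambda\varepsilon\,\big(3|I|\,\nu^{|I|-1}+33\,\nu^{|I|}\big).$$

Insert $\nu\le\lambda/(1-t)$. Integrate against $e^{-\lambda}\mathrm d\lambda$ for $|I|=1$, and against $2te^{-\lambda}\mathrm d\lambda/\lambda$ for $|I|=2$. This yields

$$\Big|\frac{c_{xi}}{p_i}-a\Big|\le\frac{69\,\varepsilon}{1-t},\qquad\Big|\frac{c_{ij}}{p_ip_j}-\beta\Big|\le\frac{144\,t\,\varepsilon}{(1-t)^2}.\tag{18}$$

By (14), $\beta\le2t/(1-t)^2$, so $\beta p_x\le2\varepsilon/(1-t)$. Thus $c_{xi}$ differs from the weight of the mixture by at most $71\varepsilon p_i/(1-t)$. Now (1) and $71(1-t)+144t\le144$ prove (9).

*The size of $\varepsilon$.* For $t<\frac12$, bound the minimum by its second argument and integrate. For any $t<1$, the substitution $v=u^{-t}$ gives

$$\varepsilon\le\gamma\,p_*\int_1^{1/p_*}v^{1-\gamma}\mathrm dv+\frac{p_*^{\gamma-1}}{1-t}.\tag{19}$$

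This implies the other two estimates. □

**Proof of Proposition 3.** We have $H_t(\lambda)=\lambda\int_0^1u^{-t}e^{\lambda(1-u)}\mathrm du$. This is continuous and strictly increasing in both arguments, and it is at least $\lambda/(1-t)$. Its inverse $\lambda_t(h)$ is therefore continuous and strictly decreasing in $t$, with $\lambda_t(h)\le(1-t)h$. By (15),

$$a(t)=\int_0^\infty\frac{h\,\mathrm dh}{(1+h)^2\,\big(1+h+th/\lambda_t(h)\big)}.$$

The integrand decreases strictly in $t$, tends to zero as $t\to1$, and is dominated by $h/(1+h)^3$. This proves continuity, monotonicity and the limit at $1$. The expansion follows from (5) and (18) by taking $p$ uniform and $K\to\infty$. □

**Proof of Theorem 3.** By shifting and scaling, assume $g\in[0,1]^K$. We have $J_i^{\rm GR}=\gamma\,\mathbb E[y_i(g_i-\langle y,g\rangle)\mid x]$. The left side of (10) is therefore at most

$$\|\mathbb E[y\mid x]-q\|_1+\mathbb E[\,|\langle y-q,g\rangle|\mid x].$$

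The first term is at most twice the supremum of the second over $g\in[0,1]^K$. It suffices to show that $\langle y-q,g\rangle\to0$ in conditional probability along any sequence of $(p,x,g)$ with $p_*\to0$.

Given $x$, the minimum $T=T_x$ is standard exponential. By memorylessness, $T_k=T+E'_k/p_k$ for $k\ne x$, with independent standard exponentials $E'_k$. Hence

$$y_x=\frac1{1+S},\qquad y_k=\frac{R_k}{1+S},\qquad R_k=\Big(1+\frac{E'_k}{p_kT}\Big)^{-\gamma},\qquad S=\sum_{k\ne x}R_k.\tag{20}$$

Fix $T$. The $R_k$ are independent, lie in $[0,1]$ and have means $\rho(p_kT)$, where $\rho(s)=s^\gamma\int_0^\infty(s+v)^{-\gamma}e^{-v}\mathrm dv$. As $s\to0$,

$$\rho(s)\sim\Gamma(1-\gamma)s^\gamma\ \ (\gamma<1),\qquad\rho(s)\sim s\log(1/s)\ \ (\gamma=1).\tag{21}$$

In both cases $\rho(s)/s\to\infty$, so $\Sigma:=\mathbb E[S\mid T]\to\infty$. Also $q_x\to0$, and (21) gives $\rho(p_kT)/\Sigma=(1+o(1))q_k$ uniformly in $k$.

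Given $T$, both $S$ and $\sum_{k\ne x}g_kR_k$ have variance at most $\Sigma$. By Chebyshev's inequality, $S/\Sigma\to1$ and $\sum_{k\ne x}g_kR_k/\Sigma-\langle q,g\rangle\to0$ in probability. This proves the claim for each $T$. Bounded convergence removes the conditioning on $T$. □

**Proof of Corollary 1.** Summing over copies does not increase the $\ell_1$ norm. It maps ST and DARN of the split variable to those of the original one. The $q$-mass of the copies of $k$ tends to $p_k$ if $t=1$, and equals $\operatorname{softmax}(\theta/t)_k$ if $t>1$. Apply Theorems 2 and 3. □

## A.3 Bias and Variance

**Proof of Corollary 2.** Take expectations in (9), sum the error bound over $i$, and use $\mathbb E[J^{\rm ZGR}]=J$. □

**Proof of Theorem 4.** We may assume $\sum_kg_k=0$. Then $J^{\rm ST}=J=g/K$. The estimate $J^{\rm DARN}=g_x(\phi(x)-p)$ has mean $J$ and second moment $(K-1)\|J\|_2^2$. This proves (11).

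Taking the trace and the $(x,x)$ entry of the GR matrix gives

$$\kappa_K=\gamma\,\frac{1-\mathbb E\|y\|_2^2}{1-1/K},\qquad\Big(1-\frac2K\Big)a_K=\frac{d_K}{1-1/K}-\frac{\kappa_K}K,\tag{22}$$

where $d_K=\sum_{i\ne x}c_{xi}=\gamma\,\mathbb E[S/(1+S)^2]$ in the notation of (20).

*(a)* Both $\mathbb E\operatorname{softmax}((\theta+G)/t)$ and $\mathbb E\operatorname{softmax}(\theta+tG')$ equal the law of $\arg\max(\theta+G+tG')$. Differentiating in $\theta$ at uniform $p$ gives $\kappa_K(t)=\kappa_K(1/t)/t$. Since $\|y\|_2^2\ge1/K$, this identity and (22) imply $0\le\kappa_K\le\min(1,1/t)$.

For $t\ge1$, the proof of Theorem 3 shows that $\mathbb E\|y\|_2^2\le\mathbb Ey_x\to0$. Hence $\kappa_K\to1/t$. The identity gives the limit for $t<1$.

*(b)* Let $\tilde y_k=\xi_k/\sum_l\xi_l$ with $\xi_k=E_k^{-t}$. This is a relaxed sample at temperature $1/t$. By (a) and (22),

$$1-\kappa_K=\tfrac K{K-1}\,\mathbb E\|\tilde y-p\|_2^2\ge K\,\mathbb E(\tilde y_1-1/K)^2.$$

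Put $C=1+2\,\mathbb E\xi_1$, which is finite for $t<1$. With probability at least $\frac12$, independently of $\xi_1$, we have $\sum_{l\ge2}\xi_l\le2K\,\mathbb E\xi_1$. If also $2C\le\xi_1\le K$, then $\tilde y_1-1/K\ge\xi_1/(2CK)$. Therefore, for large $K$,

$$1-\kappa_K\ge\frac1{8C^2K}\int_{2C}^Kv^2f(v)\,\mathrm dv\ge\frac{\gamma F(1)}{8C^2K}\int_{2C}^Kv^{1-\gamma}\,\mathrm dv.$$

This has the same order as the right side of (19) with $p_*=1/K$.

*(c)* By (22) it suffices to determine $d_K$. For $t<1$, (18) gives $d_K\to a(t)$. For $t=1$, we have $d_K\le\mathbb Ey_x\to0$.

Let $t>1$. Since $R_k\le1$, independence given $T$ yields

$$1=\sum_{k\ne x}\mathbb E\Big[\frac{R_k}S\,\Big|\,T\Big]\ge\sum_{k\ne x}\mathbb E\Big[\frac{R_k}{1+S-R_k}\,\Big|\,T\Big]\ge\Sigma\;\mathbb E\Big[\frac1{1+S}\,\Big|\,T\Big].$$

Thus $\mathbb E[S/(1+S)^2\mid T]\le1/\Sigma$. The two sides are asymptotically equal, because $S/\Sigma\to1$ in probability and $\Sigma\to\infty$. By (21), $K^{1-\gamma}/\Sigma\to T^{-\gamma}/\Gamma(1-\gamma)$.

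The bound $\rho(s)\ge\frac12(1+1/s)^{-\gamma}$ gives $K^{1-\gamma}/\Sigma\le4(1+T^{-\gamma})$. As $\mathbb ET^{-\gamma}=\Gamma(1-\gamma)$, dominated convergence shows that $d_K\sim\gamma K^{\gamma-1}$. This dominates the term $\kappa_K/K$ in (22).

*(d)* For fixed $t>2$, parts (a) and (c) show that (11) tends to $(1-1/t)^2$. For all $K$ and all $t\ge1$, it is at least $(1-1/t)^2$. It remains to show that (11) diverges uniformly on $0<t\le t_0$, for each $t_0\in(1,2)$.

Regard $A=A_t(\lambda)$ as a function of $\lambda=E_x$. It is non-decreasing in both $t$ and $\lambda$. Let $N(\lambda)=\frac1K\#\{k\ne x:E_k<\lambda\}$. Almost everywhere,

$$\lambda\,\partial_\lambda A=t\textstyle\sum_kp_kV_k=t(A-1+N)\ge tNA.$$

Take $\lambda_0=K^{1/t_0-1}$, which is below $\frac12$ for large $K$. The inequality gives $A_t(\lambda_0)/A_t(1)\le2^{-tN(1/2)}$. By Theorem 1, and because $1-2^{-u}\ge3u/8$ on $[0,2]$,

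$$d_K=\frac1t\,\mathbb E\int_0^\infty\lambda e^{-\lambda}\frac{\partial_\lambda A}{A^2}\,\mathrm d\lambda\ge\frac{\lambda_0}{3t}\,\mathbb E\Big[\frac1{A_t(\lambda_0)}-\frac1{A_t(1)}\Big]\ge\frac{\lambda_0}8\,\mathbb E\Big[\frac{N(1/2)}{A_{t_0}(\lambda_0)}\Big].$$

Here $N(1/2)\to1-e^{-1/2}$ in probability, and $A_{t_0}(\lambda_0)\le1+\sum_{k\ne x}(KE_k)^{-t_0}$.

This last sum is bounded in probability. Indeed, for any $\eta>0$, all $E_k$ exceed $\eta/K$ with probability at least $1-\eta$. The sum over the terms with $E_k>\eta/K$ has mean at most $\eta^{1-t_0}/(t_0-1)$.

Hence, for large $K$, $d_K\ge c\,K^{1/t_0-1}$ for all $t\le t_0$, with $c>0$ depending only on $t_0$. By (22), $a_K\ge d_K-1/K$. So $(K-2)a_K^2$ is at least a constant times $K^{2/t_0-1}$, which diverges. □
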